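# Instance-Optimal Rademacher Complexity Bounds for Non-I.I.D. Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a data-dependent generalization bound for stationary $\beta$-mixing sequences that is optimal process by process. Fix a bounded hypothesis set, a mixing rate and a confidence level. At every process whose mixing coefficients are at most half the assumed ones, no valid bound on the uniform deviation has an expected value smaller than ours by more than a constant factor. Under algebraic mixing of order $r$, our bound holds for a sample of size $m$ with any failure probability $\delta$ down to order $m^{-r}$, and this range cannot be extended. For $r>1$, its expected value has a sub-Gaussian dependence on $\delta$, which is impossible for a bound that does not depend on the sample. The result implies the Rademacher complexity bound of Mohri and Rostamizadeh up to universal constants. It also yields kernel margin bounds with the i.i.d. rate for all $r>1$.

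## 1 Introduction

A generalization bound is most useful when it can be evaluated on the training sample and reflects the distribution that produced it. For independent data, the empirical Rademacher complexity has both properties. For dependent data, the learner usually knows only a pessimistic upper bound on the dependence. One would like to pay for the dependence that is present, and as little as possible for the dependence that is merely allowed.

Building on the independent blocks of Yu [19], Mohri and Rostamizadeh [16] proved Rademacher complexity bounds for stationary $\beta$-mixing sequences. Their bounds replace the sample size $m$ by $m/2a$, where the block length $a$ must make $(m/a)\beta(a)$ roughly smaller than the failure probability $\delta$. Kuznetsov and Mohri [11] treated non-stationary sequences, and Abélès et al. [1] gave PAC-Bayesian bounds, with similar reductions of the sample size. Ziemann et al. [20] removed this reduction from the leading term for the square loss. Sharper estimates of the expected uniform deviation are known in terms of entropy and chaining functionals [5, 6, 17, 18], but they are not measured on the sample. Lovas and Tukora [13] studied median-of-means estimators under $\alpha$-mixing. The closest data-dependent result is the empirical Bernstein inequality of Mirzaei et al. [15]. It adapts to the observed correlations, but is specific to Hilbert norms and keeps the same constraint on $a$. Habib and Shihab [9] rely on [16] for learned voting classifiers, and give an adaptive interval with approximate coverage for one fixed function of a reversible Markov chain.

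This paper treats arbitrary bounded hypothesis sets and arbitrary mixing rates. We cut the sample into only $\mu\asymp\log(1/\delta)$ blocks and use a Rademacher complexity $\widehat{\mathfrak W}_S(H)$ that assigns one sign to each block. For hypotheses with values in $[0,1]$, we show that with probability at least $1-\delta$,
$$
\sup_{h\in H}|R(h)-\widehat R_S(h)|\le 243\,\widehat{\mathfrak W}_S(H)+128\min_{a}\Big(\frac{a\mu}{m}+\beta(a)\Big).
$$
The only condition on $\delta$ involves the mixing coefficients at the long lags $m/6$ and $m/\mu$.

This bound improves on earlier ones in three ways.

- Its expected value is controlled by the expected uniform deviation of the *actual* process. It therefore inherits every maximal inequality valid for that process, without the learner having to know which ones apply.
- For fixed $\delta$, it is within a constant factor of every valid bound at each process, and not only in the worst case. The factor is $O(\sqrt{\log(1/\delta)})$ in general, and does not depend on $\delta$ in several important cases.
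- Under algebraic mixing it covers the optimal range of $\delta$. For small $\delta$, its expected value can be polynomially smaller than any bound that does not depend on the sample.

Several ideas are borrowed. Comparing parts of a sample is the principle of the maximum discrepancy of Bartlett et al. [3]. The use of $\log(1/\delta)$ blocks comes from median-of-means estimation [14]. Deriving confidence statements from the median bias of block estimates is the idea behind the HulC [10]. Our main new tool is a uniform integrability inequality for mixing sums, which enters both the upper and the lower bounds.

Section 2 fixes the setting and defines the complexity measure. Section 3 proves the uniform integrability inequality and estimates the expected complexity. Section 4 contains the generalization bound, its optimality, and an application to classification.

## 2 Preliminaries

Throughout, $c$ and $C$ denote positive universal constants whose values may change from line to line.

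### 2.1 Non-I.I.D. Distributions

Let $(Z_t)_{t\in\mathbb Z}$ be a stationary sequence with values in a standard Borel space $Z$. Write $\mathcal F_t=\sigma(Z_s:s\le t)$ and $\mathcal F^t=\sigma(Z_s:s\ge t)$.

**Definition 1** (Mixing coefficients)**.** *For $k\ge1$,*
$$
\alpha(k)=\sup_{A\in\mathcal F_0,\,A'\in\mathcal F^k}\big|\Pr[A\cap A']-\Pr[A]\Pr[A']\big|,\qquad
\beta(k)=\mathbf E\sup_{A\in\mathcal F^k}\big|\Pr[A\mid\mathcal F_0]-\Pr[A]\big|.
$$
*We set $\alpha(0)=\beta(0)=1$.*

Both sequences are non-increasing, and $\alpha\le\beta$. The coefficient $\beta(k)$ is also the total variation distance between the joint law of the past and future and the product of their laws.

A *rate* is a non-increasing sequence $b\ge0$ with $b(0)=1$. Its *remainder* is
$$
\varepsilon_b(n)=\min_{a\in\{0,1,2,\dots\}}\Big(\frac an+b(a)\Big)\in\Big[\frac1n,1\Big]. \tag{1}
$$
The rate is *algebraic* of order $r>0$ if $b(k)=\min(1,\beta_0k^{-r})$ with $\beta_0>0$. Then $\varepsilon_b(n)$ is of order $n^{-r/(r+1)}$. Constants depending only on $r$ and $\beta_0$ are written $c_r,C_r$.

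### 2.2 Rademacher Complexity

Let $H$ be a set of measurable real functions on $Z$, taken to be countable to avoid measurability questions. Assume that
$$
M=\sup_{h\in H}\sup_{z,z'}|h(z)-h(z')|\in(0,\infty).
$$
In all upper bounds, $M$ may be replaced by a larger number. In the proofs we rescale so that $M=1$.

For the sample $S=(Z_1,\dots,Z_m)$, put
$$
R(h)=\mathbf E\,h(Z_1),\qquad \widehat R_S(h)=\frac1m\sum_{t=1}^mh(Z_t),\qquad \Phi(S)=\sup_{h\in H}|R(h)-\widehat R_S(h)|.
$$
We assume $m=\mu n$ and cut $S$ into $\mu$ consecutive blocks of length $n$. For general $m$ one discards fewer than $\mu$ points, which changes $\Phi$ by at most $M\mu/m$. Let $\widehat R_j(h)$ be the average of $h$ over block $j$.

**Definition 2** (Maximal block Rademacher complexity)**.**
$$
\widehat{\mathfrak W}_S(H)=\max_{\sigma\in\{-1,+1\}^\mu}\sup_{h\in H}\frac1\mu\sum_{j=1}^\mu\sigma_j\big(\widehat R_j(h)-\widehat R_S(h)\big)
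=\sup_{h\in H}\frac1\mu\sum_{j=1}^\mu\big|\widehat R_j(h)-\widehat R_S(h)\big|. \tag{2}
$$

This statistic does not involve the mixing coefficients. By Khintchine's inequality, the maximum over $\sigma$ is at most $\sqrt{2\mu}$ times the usual average over $\sigma$. The average may thus be used instead, at the cost of that factor.

We also need the fluctuation of a single hypothesis on a single block:
$$
s_n=\sup_{h\in H}\mathbf E\,|\widehat R_1(h)-R(h)|. \tag{3}
$$
The supremum is outside the expectation, so $s_n$ is a variance term and carries no complexity.

## 3 Proof Components

The plan is to select the worst hypothesis on one part of the sample and to look at its averages on distant blocks. If a fixed fraction of those averages fall on the other side of its mean, up to a small error, its deviation is visible in $\widehat{\mathfrak W}_S(H)$. The difficulty is to prove this with an error as small as (1), without any lower bound on the variance and without a central limit theorem.

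### 3.1 Independent Blocks

We use two classical couplings; see also [18, Chapter 5] and [19].

**Lemma 1** ([4, 8])**.** *The following hold on an enlarged probability space.*

*(a) Let $B_1,\dots,B_q$ be stretches of the sequence such that the first index of each exceeds the last index of the previous one by at least $a$. There are independent $B_1^*,\dots,B_q^*$ such that $B_j^*$ has the law of $B_j$, $B_1^*=B_1$, and $\Pr[B_j^*\ne B_j]\le\beta(a)$. In particular, treating the stretches as independent changes any probability by at most $(q-1)\beta(a)$.*

*(b) There is a copy $(Z_t^*)_{t\ge1}$ of $(Z_t)_{t\ge1}$, independent of $\mathcal F_0$, with $\Pr[Z_k^*\ne Z_k]\le\beta(k)$ for all $k\ge1$.*

For one real variable, the coefficient $\alpha$ suffices. Let $V$ be $\mathcal F^{t+a}$-measurable with values in an interval of length one. Integrating over the level sets of $V$ gives $|\mathrm{Cov}(1_A,V)|\le\alpha(a)$ for $A\in\mathcal F_t$. The choice $A=\{\mathbf E[V\mid\mathcal F_t]<\mathbf EV\}$ yields
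$$
\mathbf E\big(\mathbf EV-\mathbf E[V\mid\mathcal F_t]\big)_+\le\alpha(a). \tag{4}
$$
In the same way, $|\mathrm{Cov}(h(Z_0),h(Z_k))|\le M^2\alpha(k)$.

### 3.2 Concentration Inequalities

Call a function $f$ *normalized* if $\mathbf Ef(Z_1)=0$ and its values lie in an interval of length one. The next lemma shows that the expected supremum of a mixing sum cannot come mostly from an event of small probability, unless it is of the order of the remainder.

**Lemma 2.** *Let $\mathcal G$ be a countable set of normalized functions, and for $i\le j$ let*
$$
\psi(i,j)=\Big(\sup_{f\in\mathcal G}\sum_{i<t\le j}f(Z_t)\Big)_+.
$$
*For every $n\ge1$ and every event $F$ with $\Pr[F]\le1/16$,*
$$
\mathbf E\,\psi(0,n)\le8\,\mathbf E[\psi(0,n)1_{F^c}]+120\,n\,\varepsilon_\beta(n).
$$
*If $\mathcal G$ has one element, $\varepsilon_\beta$ can be replaced by $\varepsilon_\alpha$.*

*Proof.* We have $\psi(i,l)\le\psi(i,j)+\psi(j,l)$ and $\psi(i,j)\le j-i$. Let $u=\mathbf E\,\psi(0,n)$. Fix $a$, and let $\gamma=\beta(a)$, or $\gamma=\alpha(a)$ if $\mathcal G$ has one element. We prove the inequality with last term $120(a+n\gamma)$. This is trivial for $a=0$, so assume $a\ge1$.

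*Step 1: a maximal inequality.* Let $e_t=\big(\sup_f-\mathbf E[f(Z_t)\mid\mathcal F_{t-a}]\big)_+$. Then $\mathbf Ee_t\le\gamma$, by the definition of $\beta$ or by (4). For $0\le k\le n$,
$$
\sum_{t=1}^kf(Z_t)=\mathbf E\Big[\sum_{t=1}^nf(Z_t)\Bigm|\mathcal F_k\Big]-\sum_{k<t\le n}\mathbf E[f(Z_t)\mid\mathcal F_k].
$$
At most $a-1$ terms of the last sum have $t<k+a$. For the others, $-\mathbf E[f(Z_t)\mid\mathcal F_k]\le\mathbf E[e_t\mid\mathcal F_k]$. Hence
$$
\psi(0,k)\le a-1+\mathbf E\Big[\psi(0,n)+\sum_{t=1}^ne_t\Bigm|\mathcal F_k\Big].
$$
The conditional expectation is a non-negative martingale in $k$ with mean at most $u+n\gamma$. Set $\lambda=\frac73(u+n\gamma)$ and
$$
A_t=\Big\{\max_{0\le k\le n}\psi(t+a-1,\,t+a-1+k)>\lambda+a-1\Big\}\in\mathcal F^{t+a}.
$$
Doob's inequality and stationarity give $\Pr[A_t]\le3/7$.

*Step 2: calm times.* Call $t$ *calm* if $\Pr[A_t\mid\mathcal F_t]\le1/2$, and let $U_t\in\mathcal F_t$ be the event that $t$ is not calm. Then
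$$
\Big(\frac12-\frac37\Big)\Pr[U_t]\le\Pr[A_t\cap U_t]-\Pr[A_t]\Pr[U_t]\le\alpha(a)\le\gamma .
$$
The number $N$ of times in $\{0,\dots,n-1\}$ that are not calm thus satisfies $\mathbf EN\le14n\gamma$.

*Step 3: excursions.* We use stopping times as in the Hoffmann-Jørgensen inequality [12], but restart only at calm times. Let $\tau_0=0$. Let $\theta_i$ be the first calm time $t\ge\tau_{i-1}$, and let $\tau_i$ be the first $t>\theta_i$ with $\psi(\theta_i,t)>\lambda+2a-2$. Both times are capped at $n$.

If $\tau_i<n$, then $\theta_i$ is calm and $A_{\theta_i}$ occurs, because the first $a-1$ steps after $\theta_i$ contribute at most $a-1$. Since $\{\theta_i=t\}\in\mathcal F_t$,
$$
\Pr[\theta_{i+1}<n]\le\sum_{t<n}\Pr[\{\theta_i=t\}\cap A_t]\le\tfrac12\Pr[\theta_i<n].
$$
The number $G$ of indices with $\theta_i<n$ therefore has $\Pr[G\ge i]\le2^{1-i}$, and
$$
\mathbf E[G1_F]\le\sum_{i\ge1}\min(1/16,\,2^{1-i})=3/8.
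$$
Each excursion has $\psi(\theta_i,\tau_i)\le\lambda+2a$, and no time in $[\tau_{i-1},\theta_i)$ is calm. Sub-additivity gives $\psi(0,n)\le(\lambda+2a)G+N$. Consequently,
$$
\mathbf E[\psi(0,n)1_F]\le\tfrac38(\lambda+2a)+14n\gamma\le\tfrac78u+15(a+n\gamma).
$$
Adding $\mathbf E[\psi(0,n)1_{F^c}]$ to both sides and rearranging proves the lemma. $\square$

A first consequence is an analogue of Feige's inequality [7] for bounded mixing sums.

**Corollary 1.** *For every normalized $f$,* $\ \Pr\big[\frac1n\sum_{t=1}^nf(Z_t)\ge-128\,\varepsilon_\alpha(n)\big]\ge\frac1{16}$.

*Proof.* Let $Y$ be the average. We may assume $\Pr[Y>0]\le1/16$. Lemma 2 with $F=\{Y>0\}$ gives $\mathbf EY_+\le120\varepsilon_\alpha(n)$. Since $Y$ is centered, $\mathbf EY_-=\mathbf EY_+$. By Markov's inequality, $\Pr[Y<-128\varepsilon_\alpha(n)]\le120/128=15/16$. $\square$

Say that a block is *good* for $f$ if the average of $f$ over it is at least $-128\varepsilon_\alpha(n)$.

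**Proposition 1.** *Let $f$ be normalized. The probability that fewer than $k/80$ of $k$ given consecutive blocks are good for $f$ is at most $e^{-k/100}+80\alpha(n)$.*

*Proof.* Let $I_j$ indicate that block $j$ is good, for $1\le j\le k$, and let $p_j=\mathbf E[I_j\mid\mathcal F_{(j-2)n}]$. By Corollary 1 and (4), $\mathbf E(1/16-p_j)_+\le\alpha(n)$. Since $1/16-1/20=1/80$, Markov's inequality gives
$$
\Pr\Big[\sum_jp_j<k/20\Big]\le80\alpha(n).
$$
The variable $V_j=4^{-I_j}e^{3p_j/4}$ is $\mathcal F_{jn}$-measurable, and $\mathbf E[V_j\mid\mathcal F_{(j-2)n}]=(1-3p_j/4)e^{3p_j/4}\le1$. The product of the $V_j$ over odd $j$ thus has mean at most one, and so does the product over even $j$. By the Cauchy-Schwarz inequality, $\mathbf E\prod_jV_j^{1/2}\le1$.

If $\sum_jp_j\ge k/20$ and $\sum_jI_j<k/80$, then
$$
\prod_jV_j^{1/2}\ge\exp\Big(\frac{3k}{160}-\frac{k\log2}{80}\Big)\ge e^{k/100}.
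$$
This event therefore has probability at most $e^{-k/100}$. $\square$

### 3.3 Bound on the Expectation

We next compare the complexity with the deviation that it is meant to bound. Write $\|y\|=\sup_h|y(h)|$. For independent, centered, bounded random vectors $Y_j$ indexed by $H$, standard inequalities [12] give
$$
\begin{aligned}
\mathbf E\sup_h\sum_j|Y_j(h)|-\sup_h\sum_j\mathbf E|Y_j(h)|
&\le2\,\mathbf E\sup_h\sum_j\sigma_j|Y_j(h)|&&\text{(symmetrization)}\\
&\le2\,\mathbf E\Big\|\sum_j\sigma_jY_j\Big\|&&\text{(contraction)}\\
&\le4\,\mathbf E\Big\|\sum_jY_j\Big\|&&\text{(desymmetrization)},
\end{aligned}\tag{5}
$$
where the $\sigma_j$ are independent uniform signs.

**Lemma 3.** *For every stationary sequence and every $a\ge1$,*
$$
\mathbf E\,\widehat{\mathfrak W}_S(H)\le5\,\mathbf E\Phi(S)+s_n+6M\varepsilon_\beta(n), \tag{6}
$$
$$
s_n\le4\sqrt\mu\,\big(\mathbf E\Phi(S)+M\varepsilon_\beta(n)\big), \tag{7}
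$$
$$
s_n\le M\beta(a)+2M\Big(\frac1n\sum_{k=0}^{a-1}\beta(k)\Big)^{1/2}. \tag{8}
$$

*Proof.* Let $\varepsilon=\varepsilon_\beta(n)$ and $Y_j=\widehat R_j-R$. Inequalities (6) and (7) are trivial if $\varepsilon=1$. Otherwise the minimum in (1) is attained at some $1\le a_0<n$.

Delete the last $a_0$ summands from each $Y_j$ and apply Lemma 1(a) to the shortened blocks. This gives i.i.d. centered vectors $Y_j^*$ with $\mathbf E\|Y_j-Y_j^*\|\le a_0/n+\beta(a_0)=\varepsilon$. In particular, $\mathbf E\|\frac1\mu\sum_jY_j^*\|\le\mathbf E\Phi+\varepsilon$. Applying (5) to the $Y_j^*$,
$$
\mathbf E\sup_h\frac1\mu\sum_j|Y_j(h)|\le\varepsilon+(s_n+\varepsilon)+4(\mathbf E\Phi+\varepsilon).
$$
The complexity $\widehat{\mathfrak W}_S(H)$ exceeds this supremum by at most $\Phi(S)$, which proves (6).

By Khintchine's inequality and desymmetrization, for each $h$,
$$
\sqrt{\mu/2}\;\mathbf E|Y_1^*(h)|\le\mathbf E\Big|\sum_j\sigma_jY_j^*(h)\Big|\le2\mu(\mathbf E\Phi+\varepsilon).
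$$
Thus $s_n\le\varepsilon+\sqrt{8\mu}\,(\mathbf E\Phi+\varepsilon)$, which implies (7).

For (8), cut the first block into stretches of length $a$, the last one possibly shorter. Apply Lemma 1(a) separately to the odd and the even stretches. This changes $\widehat R_1(h)$ by at most $\beta(a)$ in $L_1$. The sum of $h$ over a stretch of length $l\le a$ has variance at most $lv$, where $v=2\sum_{k<a}\beta(k)$. The $L_1$ norms of the two centered independent sums therefore add up to at most $\sqrt{2nv}$. Dividing by $n$ gives (8). $\square$

## 4 Instance-Optimal Generalization Bounds

From now on, the number of blocks is
$$
\mu=6\,\lceil50\log(36/\delta)\rceil .
$$

### 4.1 General Bounds

**Theorem 1** (Block Rademacher complexity bound)**.** *Let $S$ be a sample of size $m=\mu n$ from a stationary sequence, and let $\delta\in(0,1)$ satisfy*
$$
\delta\ge\max\big\{12\,\beta(m/6),\ (480\,\alpha(n))^2\big\}. \tag{9}
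$$
*Then, with probability at least $1-\delta$, every $h\in H$ satisfies*
$$
|R(h)-\widehat R_S(h)|\le243\,\widehat{\mathfrak W}_S(H)+128\,M\varepsilon_\alpha(n). \tag{10}
$$
*The expectation of the right-hand side is at most $C\big(\mathbf E\Phi(S)+s_n+M\varepsilon_\beta(n)\big)$.*

*Proof.* The last statement follows from (6). For the first, we may assume that $H$ is finite. Indeed, the failure event is the increasing union of the events that (10) fails on a finite subset of $H$, and $\widehat{\mathfrak W}_S$ is monotone in $H$. Write $W=\widehat{\mathfrak W}_S(H)$, $\varepsilon=\varepsilon_\alpha(n)$ and $k=\mu/6$.

Split $S$ into six consecutive parts $S^1,\dots,S^6$ of $k$ blocks each. Among the normalized functions $\pm(h-R(h))$, let $f_i$ be the one with the smallest average over $S^i$, with ties broken by a fixed order. This average equals $-\Phi(S^i)$, and $f_i$ depends on the sample only through $S^i$. Say that $i$ *fails* if each of the two other parts with the same parity as $i$ has fewer than $k/80$ blocks that are good for $f_i$.

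Suppose first that the three parts of one parity are independent. Conditionally on $S^i$, Proposition 1 applies to each of the other two. Hence $i$ fails with probability at most $(e^{-k/100}+80\alpha(n))^2$. By Lemma 1(a), removing the independence assumption costs at most $2\beta(m/6)$ for each parity. The probability that some index fails is thus at most
$$
4\beta(m/6)+6\big(e^{-k/100}+80\alpha(n)\big)^2\le4\beta(m/6)+12e^{-\mu/300}+76800\,\alpha(n)^2\le\delta,
$$
since each of the three terms is at most $\delta/3$.

Now assume that no index fails, and fix $i$. Let $y_j$ be the average of $f_i$ over block $j$, and let $\bar y$ be its average over $S$. The numbers $y_j-\bar y$ sum to zero, so (2) gives
$$
\sum_{j=1}^\mu(y_j-\bar y)_+=\sum_{j=1}^\mu(\bar y-y_j)_+\le\frac{\mu W}2 .
$$
At least $k/80=\mu/480$ blocks have $y_j\ge-128\varepsilon$. The bound on the first sum then yields $-\bar y\le240W+128\varepsilon$. The bound on the second sum yields
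$$
\Phi(S^i)=-\bar y+\frac1k\sum_{\text{blocks }j\text{ of }S^i}(\bar y-y_j)\le-\bar y+3W\le243W+128\varepsilon .
$$
Since $\Phi(S)\le\max_i\Phi(S^i)$, the proof is complete. $\square$

For an algebraic rate of order $r$, condition (9) holds whenever $\delta\ge C_rm^{-r}$. Indeed, $\mu$ is then $O(\log m)$, so $\alpha(n)^2=O((\log m)^{2r}m^{-2r})=O(m^{-r})$. If $r>1$ and $\delta\le1/16$, inequality (8) bounds the expectation of the right-hand side of (10) by
$$
C\,\mathbf E\Phi(S)+C_rM\sqrt{\frac{\log(1/\delta)}m}. \tag{11}
$$
This remains true when $\varepsilon_\alpha$ is replaced by the remainder of the assumed rate.

We now compare with [16]. Let $m=2\nu a$ and $\delta'=\delta-2(\nu-1)\beta(a)>0$. Theorem 1 of [16] bounds $R(h)-\widehat R_S(h)$, with probability at least $1-\delta$, by
$$
\mathfrak R_\nu(H)+M\sqrt{\frac{\log(2/\delta')}{2\nu}}. \tag{12}
$$
Here $\mathfrak R_\nu(H)=\frac2\nu\mathbf E\sup_h|\sum_{i\le\nu}\sigma_ih(\widetilde Z_i)|$, with the $\widetilde Z_i$ independent copies of $Z_1$. The empirical bound of [16] is obtained from an upper estimate of (12). If $\nu<\mu$, then (12) is at least $cM$. In the remaining case, our theorem recovers it for every admissible block length.

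**Proposition 2.** *If $\nu\ge\mu$ and $\delta'>0$, then (9) holds. Moreover, with probability at least $1-\delta$, the right-hand side of (10) is at most $C$ times (12).*

*Proof.* We have $a\le n/2$, $\beta(a)\le\delta/\nu$ and $\nu>1000$. This gives (9), and also $\varepsilon_\alpha(n)\le a/n+\beta(a)\le\mu/\nu$.

For $1\le l\le2a$, let
$$
T_l=\sup_h\frac1\nu\sum_{j=1}^\mu\Big|\sum_{t\text{ in block }j,\ t\equiv l\ (\mathrm{mod}\ 2a)}\big(h(Z_t)-R(h)\big)\Big| .
$$
By the triangle inequality,
$$
\widehat{\mathfrak W}_S(H)\le2\sup_h\frac1\mu\sum_j|\widehat R_j(h)-R(h)|\le T+T',\qquad T=\frac1a\sum_{l\le a}T_l,\quad T'=\frac1a\sum_{l>a}T_l .
$$
The variable $T$ is a function of the $\nu$ odd stretches of length $a$. Changing one stretch changes it by at most $1/\nu$. If these stretches are independent, (5) and symmetrization give $\mathbf ET_l\le\frac12\sqrt{\mu/\nu}+4\mathfrak R_\nu(H)$. By McDiarmid's inequality and Lemma 1(a),
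$$
T\le4\mathfrak R_\nu(H)+\frac12\sqrt{\frac\mu\nu}+\sqrt{\frac{\log(2/\delta')}{2\nu}}
$$
except with probability $\delta'/2+(\nu-1)\beta(a)=\delta/2$. The same holds for $T'$. Finally, $\mu\le C\log(2/\delta')$. $\square$

### 4.2 Lower Bounds

Fix $H$, a rate $b$, $\delta\le1/16$ and $m=\mu n$, and put $L=\log(1/\delta)$. Then $2\le L\le\mu\le CL$. Let $\mathcal P(b)$ be the set of stationary laws with $\beta(k)\le b(k)$ for all $k\ge1$, and define $\mathcal P(b/2)$ in the same way.

**Definition 3** (Valid bound)**.** *A measurable function $B\colon Z^m\to[0,\infty]$ is* valid *if $\Pr_D[\Phi(S)>B(S)]\le\delta$ for every $D\in\mathcal P(b)$.*

A valid bound need not be computable. It may also be designed for the very process at which we evaluate it.

One part of the next theorem concerns regenerative processes. Let $Q$ be a law on finite non-empty words over $Z$, with finite mean length $\kappa$. The *regenerative* process with law $Q$ is the stationary concatenation of such words. That is, the word $w_0$ covering time $0$ has law $Q(dw)/\kappa$ jointly with each possible position of time $0$ in it, and the other words are independent with law $Q$. Let $\bar\ell$ be the expected number of letters of $w_0$ after time $0$. A *reweighting* is the regenerative process with law $(1+\varphi)Q$, where $|\varphi|\le1/2$ and $\mathbf E_Q\varphi=0$.

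**Theorem 2** (Lower bounds at every process)**.** *Let $B$ be valid and let $D\in\mathcal P(b/2)$.*

*(i) $\mathbf E_DB\ge c\,\big(\mathbf E_D\Phi(S)+M\varepsilon_b(n)\big)$.*

*(ii) If $\delta\le b(2m)/32$, then $\mathbf E_DB\ge M/32$.*

*(iii) If $D$ is regenerative and all its reweightings lie in $\mathcal P(b)$, then $\mathbf E_DB\ge c\,(s_n-2M\bar\ell/n)$.*

*Proof.* All three parts use a two-point argument. Suppose that $D'\in\mathcal P(b)$ has risk $R'$ with $|R'(h)-R(h)|\ge\Delta$ for some $h$. Suppose also that, for events $E$ determined by $S$,
$$
\Pr_{D'}[E]\le\delta\ \Longrightarrow\ \Pr_D[E]\le5/8. \tag{13}
$$
On $E=\{|\widehat R_S(h)-R(h)|\le B<\Delta/2\}$ the bound $B$ fails for $D'$, so (13) applies to $E$. Validity for $D$ then gives $\Pr_D[B<\Delta/2]\le5/8+\delta\le3/4$. Therefore
$$
\mathbf E_DB\ge\Delta/8. \tag{14}
$$

For (i) and (ii) we build $D'$ from rare bursts, in the spirit of Bahadur and Savage [2]. Let $(\xi_t)$ be i.i.d. Bernoulli variables with parameter $\lambda$, independent of $(Z_t)\sim D$, and let $\zeta_t=\max_{t-a<s\le t}\xi_s$.

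At lags $k\ge a$, the past and future of $\zeta$ are independent. At smaller lags they share fewer than $a$ of the $\xi_s$. Resampling these makes the future independent of the past, and changes it with probability at most $2a\lambda$. Total variation is sub-additive over product measures, so any process of the form $g(Z_t,\zeta_t)$ has
$$
\beta(k)\le b(k)/2+2a\lambda\,1_{k<a}. \tag{15}
$$
Fix $h\in H$ and $z^*\in Z$ with $|h(z^*)-R(h)|\ge1/3$.

*(i)* Let $\lambda=L/(8m)$, and let $a\ge1$ be the smallest integer with $b(a)\le aL/m$. Then $a\le\lceil m/L\rceil\le m$ and $a\lambda\le1/4$. Define $D'$ by replacing $Z_t$ with $z^*$ whenever $\zeta_t=1$. For $1\le k<a$,
$$
b(k)\ge b(a-1)>(a-1)L/m\ge4a\lambda,
$$
so $D'\in\mathcal P(b)$ by (15).

With probability $(1-\lambda)^{m+a-1}\ge e^{-4\lambda m}=\sqrt\delta$, no sample point is replaced. Hence $\Pr_{D'}[E]\ge\sqrt\delta\Pr_D[E]$, and (13) holds. The mean of $h$ moves by at least $\frac13\Pr[\zeta_0=1]\ge a\lambda/6$. On the other hand, $\varepsilon_b(n)\le a(\mu+L)/m\le Ca\lambda$. Thus (14) gives $\mathbf E_DB\ge c\,\varepsilon_b(n)$.

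Next, apply Lemma 2 with length $m$ to the functions $\pm(h-R(h))$, $h\in H$, and the event $F=\{\Phi(S)>B\}$. It gives
$$
\mathbf E_D\Phi(S)\le8\,\mathbf E_DB+120\,\varepsilon_b(m)\le8\,\mathbf E_DB+120\,\varepsilon_b(n)\le C\,\mathbf E_DB .
$$

*(ii)* Take $a=2m$ and $\lambda=b(2m)/(8m)$. This time, replace $Z_t$ with $z^*$ whenever $\zeta_t=0$. Again $D'\in\mathcal P(b)$ by (15).

If $\xi_s=1$ for some $-m<s\le0$, no sample point is replaced. This has probability at least $m\lambda/2\ge2\delta$, so (13) holds. Since $\Pr[\zeta_0=1]\le1/4$, the mean of $h$ moves by at least $1/4$. Now apply (14).

*(iii)* Fix any $h\in H$. For a word $w$, let $X(w)$ be the sum of $h-R(h)$ over its letters, so that $\mathbf E_QX=0$. Let $w_1,w_2,\dots$ be the words following $w_0$, and let $N_t$ count those that start in $[1,t]$. Then $N_t$ is a bounded stopping time with mean $t/\kappa$. The sum $n(\widehat R_1(h)-R(h))$ differs from $\sum_{i=1}^{N_n}X(w_i)$ by two boundary pieces, of total expected length $2\bar\ell$. If $X=0$ almost surely, there is nothing to prove for this $h$.

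Otherwise, let $X_y$ denote $X$ clipped to $[-y,y]$. The function $y\mapsto\mathbf E_Q[XX_y]/y^2$ decreases continuously from $\infty$ to $0$. We can thus choose $y>0$ with
$$
(n/\kappa)\,\mathbf E_Q[XX_y]=y^2 .
$$
Split $X$ into the centered versions of $X1_{|X|\le y}$ and $X1_{|X|>y}$. By Wald's identities, their sums up to $N_n$ have $L_2$ norm at most $y$ and $L_1$ norm at most $2y$, respectively. Hence
$$
\mathbf E|\widehat R_1(h)-R(h)|\le(3y+2\bar\ell)/n. \tag{16}
$$

Let $\eta=\frac14\sqrt{L/\mu}\ge c$, and let $D'$ be the reweighting by $\varphi=\eta(X_y-\mathbf E_QX_y)/(4y)$. Its mean word length is $\kappa'\le3\kappa/2$. Therefore
$$
R'(h)-R(h)=\frac{\mathbf E_Q[\varphi X]}{\kappa'}\ge\frac{\eta y}{6n}. \tag{17}
$$

It remains to check (13). The sample is determined by $w_0$, the position of time $0$, and $w_1,\dots,w_{N_m}$. The likelihood ratio of $D'$ to $D$ for these variables is
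$$
\frac\kappa{\kappa'}\prod_{i=0}^{N_m}\big(1+\varphi(w_i)\big)\ge\frac13\exp\sum_{i=1}^{N_m}\big(\varphi(w_i)-\varphi(w_i)^2\big).
$$
Since $X_y^2\le XX_y$, we have $\mathbf E_Q\varphi^2\le\eta^2\kappa/(16n)$, and so $\mathbf EN_m\cdot\mathbf E_Q\varphi^2\le L/256$. By Wald's identities, the exponent has $L_1$ norm at most $\sqrt L/16+L/256\le L/16$ under $D$. With probability at least $3/4$, the ratio is thus at least $\delta^{1/4}/3$. Hence $\Pr_{D'}[E]\le\delta$ implies $\Pr_D[E]\le1/4+3\delta^{3/4}\le5/8$.

Combining (14), (16) and (17), and taking the supremum over $h$, proves (iii). $\square$

**Corollary 2** (Instance optimality)**.** *Suppose $\delta\ge\max\{12b(m/6),(480b(n))^2\}$. Then $B^*=243\,\widehat{\mathfrak W}_S(H)+128M\varepsilon_b(n)$ is valid, and for every $D\in\mathcal P(b/2)$,*
$$
\mathbf E_DB^*\le C\sqrt{\log(1/\delta)}\ \inf_{B\text{ valid}}\mathbf E_DB .
$$
*The factor $\sqrt{\log(1/\delta)}$ can be omitted in each of the following cases:*

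*(a) $b$ is algebraic of order $r<1$, with $C_r$ in place of $C$;*

*(b) $D$ is i.i.d.;*

*(c) $Z_t$ is a function of the state of a stationary Markov chain whose kernel satisfies $P(x,\cdot)\ge\gamma\pi(\cdot)$ for all $x$, for some law $\pi$ and $\gamma>0$, and $b(k)\ge(1-\gamma/3)^k$ for all $k$.*

*Proof.* Validity follows from Theorem 1. By (6) and Theorem 2(i), $\mathbf E_DB^*\le C(\mathbf E_DB+s_n)$ for every valid $B$. The general statement follows from (7) and Theorem 2(i).

In case (a), inequality (8) with $a=\lceil n^{1/(r+1)}\rceil$ gives $s_n\le C_r\varepsilon_b(n)$. In case (b), apply Theorem 2(iii) with words of length one.

In case (c), the chain can be realized so that at each step it restarts from $\pi$ with probability $\gamma$, independently of its past. This makes $D$ regenerative with $\bar\ell\le1/\gamma$. Under any reweighting, the current word ends with conditional probability at least $\gamma/3$, whatever its letters so far. The chain of current prefixes then satisfies Doeblin's condition, so $\beta(k)\le(1-\gamma/3)^k$ and Theorem 2(iii) applies.

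Finally, $b(a)\ge2/3$ for $a\le1/\gamma$, which gives $\varepsilon_b(n)\ge\min\{2/3,\bar\ell/n\}$. Since $s_n\le1$, parts (i) and (iii) together yield $s_n\le C\,\mathbf E_DB$. $\square$

For algebraic rates, Theorem 2(ii) also settles the range of confidence levels. Theorem 1 applies for $\delta\ge C_rm^{-r}$, whereas for $\delta\le c_rm^{-r}$ every valid bound has expectation at least $M/32$, even on i.i.d. data.

The dependence on the sample is essential for (11). Let $b$ be algebraic of order $r>1$. Take the $\{0,1\}$-valued process $\zeta$ above and the single hypothesis $h(z)=z$. Let $\lambda=5\delta/m$, and let $a$ be the largest integer in $[1,m/2]$ with $2a\lambda\le b(a)$, or $a=1$ if there is none. This process lies in $\mathcal P(b)$.

With probability at least $m\lambda/4>\delta$, a burst starts in the first half of the sample, and then $\Phi(S)\ge a/m-a\lambda\ge a/(2m)$. Any bound that does not depend on the sample is therefore at least
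$$
c_r\min\big\{1,(\delta m^r)^{-1/(r+1)}\big\},
$$
even if it is computed from the true law. This is the familiar polynomial term of Fuk-Nagaev inequalities [18]. For $\delta=C_rm^{-r}$ it is of constant order, while $\mathbf EB^*=O(\sqrt{(\log m)/m})$ by (8) and (11).

### 4.3 Classification

Let $Z=X\times\{-1,+1\}$. Let $K$ be a measurable positive definite kernel with $K(x,x)\le\Lambda^2$ and a separable reproducing kernel Hilbert space, and let $H_K$ be the unit ball of that space. For $\rho>0$, define the ramp loss $\phi_\rho(u)=\min\{1,(1-u/\rho)_+\}$ and the class
$$
H_\rho=\{(x,y)\mapsto\phi_\rho(yh(x)):h\in H_K\}.
$$
Let $\widehat R^\rho_S(h)$ be the empirical ramp loss. By separability, suprema over $H_K$ reduce to a countable dense subset.

**Theorem 3** (Margin bound)**.** *Let $\beta\le b$, where $b$ is algebraic of order $r>1$, and let $C_rm^{-r}\le\delta\le1/16$. With probability at least $1-\delta$, every $h\in H_K$ satisfies*
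$$
\Pr[yh(x)\le0]\le\widehat R_S^\rho(h)+243\,\widehat{\mathfrak W}_S(H_\rho)+128\,\varepsilon_b(n).
$$
*The sum of the last two terms has expectation at most $C_r\big(\Lambda/\rho+\sqrt{\log(1/\delta)}\big)/\sqrt m$.*

*Proof.* The inequality is Theorem 1 for $H_\rho$. By (11), it remains to show that $\mathbf E\Phi(S)\le C_r\Lambda/(\rho\sqrt m)$ for this class. We use maximal coupling, which Rio [18] applied to empirical processes under entropy conditions.

Subtracting one from each function of $H_\rho$ leaves $\Phi$ unchanged. By the contraction inequality [12], the resulting functions $g$ satisfy, for any $N$ points,
$$
\mathbf E_\sigma\sup_g\Big|\sum_{i=1}^N\sigma_ig(z_i)\Big|\le A\sqrt N,\qquad A=2\Lambda/\rho. \tag{18}
$$
Suppose first that $m=2^J$. Let $\Sigma_l$ be the vector with coordinates $\sum_{t=1}^l(g(Z_t)-R(g))$. Let $u_j$ be the expected norm of a sum of $m/2^j$ independent copies of $\Sigma_{2^j}$. Then $u_J=m\,\mathbf E\Phi(S)$, and $u_0\le2A\sqrt m$ by symmetrization.

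For $l=2^j$, Lemma 1(b) applied at time $l$ gives
$$
\Sigma_{2l}=\Sigma_l+\Sigma_l^*+\sum_{k=1}^l\Delta_k,\qquad\Delta_k(g)=g(Z_{l+k})-g(Z^*_{l+k}),
$$
where $\Sigma_l^*$ is an independent copy of $\Sigma_l$. Each $\Delta_k$ is centered and is non-zero with probability at most $\beta(k)$.

Symmetrize a sum of $N$ independent copies of $\Delta_k$, and apply (18) to its non-zero terms. Its expected norm is then at most $4A\sqrt{N\beta(k)}$. Hence
$$
u_{j+1}\le u_j+4A\sqrt{m/2^{j+1}}\sum_{k=1}^{2^j}\sqrt{\beta(k)} .
$$
Summing over $j$ gives $u_J\le CA\sqrt m\,\big(1+\sum_{k\ge1}\sqrt{\beta(k)/k}\big)$, and the series converges because $r>1$. For general $m$, split the sample according to the binary expansion of $m$ and add the bounds. $\square$

Under the same mixing assumption, Corollary 2 of [16] has rate $m^{-(r-1)/(2r+4)}$ and requires $\delta$ to be at least of that order. For $r=2$, Theorem 3 improves the expected size of the bound from $m^{-1/8}$ to $m^{-1/2}$ at fixed confidence. It also lowers the smallest admissible $\delta$ from order $m^{-1/8}$ to order $m^{-2}$.

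## 5 Conclusion

A Rademacher complexity computed on $O(\log(1/\delta))$ long blocks controls the uniform deviation of any bounded hypothesis set on a stationary $\beta$-mixing sample. At fixed confidence, the resulting bound is optimal up to a constant at every process whose coefficients are at most half the assumed rate. The assumed rate affects its size only through an additive remainder that no valid bound can avoid.

Two limitations remain. The numerical constants are explicit but large, and we have not optimized them. Also, we removed the factor $\sqrt{\log(1/\delta)}$ from Corollary 2 only in the cases listed there, and we do not know whether it can be removed for all processes.

## References

[1] B. Abélès, E. Clerico, and G. Neu. Generalization bounds for mixing processes via delayed online-to-PAC conversions. *Algorithmic Learning Theory*, 2025.

[2] R. R. Bahadur and L. J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics*, 27, 1956.

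[3] P. L. Bartlett, S. Boucheron, and G. Lugosi. Model selection and error estimation. *Machine Learning*, 48, 2002.

[4] H. Berbee. *Random Walks with Stationary Increments and Renewal Theory*. Mathematisch Centrum, Amsterdam, 1979.

[5] N. Deb and D. Mukherjee. Trade-off between dependence and complexity for nonparametric learning: an empirical process approach. arXiv:2401.08978, 2024.

[6] P. Doukhan, P. Massart, and E. Rio. Invariance principles for absolutely regular empirical processes. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 31, 1995.

[7] U. Feige. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM Journal on Computing*, 35, 2006.

[8] S. Goldstein. Maximal coupling. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 46, 1979.

[9] A. B. Habib and I. F. Shihab. Margin certificates for voting classifiers under mixing dependence. arXiv:2610.24166, 2026.

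[10] A. K. Kuchibhotla, S. Balakrishnan, and L. Wasserman. The HulC: confidence regions from convex hulls. *Journal of the Royal Statistical Society, Series B*, 86, 2024.

[11] V. Kuznetsov and M. Mohri. Generalization bounds for non-stationary mixing processes. *Machine Learning*, 106, 2017.

[12] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[13] A. Lovas and M. Tukora. Robust nonparametric methods for $\alpha$-mixing sequences via median-of-means. arXiv:2610.15974, 2026.

[14] G. Lugosi and S. Mendelson. Near-optimal mean estimators with respect to general norms. *Probability Theory and Related Fields*, 175, 2019.

[15] E. Mirzaei, A. Maurer, V. R. Kostic, and M. Pontil. An empirical Bernstein inequality for dependent data in Hilbert spaces and applications. arXiv:2507.07826, 2025.

[16] M. Mohri and A. Rostamizadeh. Rademacher complexity bounds for non-i.i.d. processes. *Advances in Neural Information Processing Systems*, 21, 2008.

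[17] D. Pouzo. Maximal inequalities for empirical processes under general mixing conditions with an application to strong approximations. arXiv:2402.11394, 2024.

[18] E. Rio. *Asymptotic Theory of Weakly Dependent Random Processes*. Springer, 2017.

[19] B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. *Annals of Probability*, 22, 1994.

[20] I. Ziemann, S. Tu, G. J. Pappas, and N. Matni. Sharp rates in dependent learning theory: avoiding sample size deflation for the square loss. arXiv:2402.05928, 2024.
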